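\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,boxedminipage}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}

\title{The Least Perturbation That Makes a Matrix Incoherent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt's alternating minimization algorithm for matrix completion keeps its iterates incoherent by adding Gaussian noise before each QR factorization. We ask how small, in spectral norm, a perturbation can be if it brings the coherence of a given $n\times k$ matrix down to~$\mu$. This problem is non-convex, but we show that a semidefinite program solves it exactly whenever $\mu\ge n/(n-k+1)$. The threshold is sharp.

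For orthonormal inputs and $\mu k\le n/2$ we determine the answer up to an absolute constant all the way down to $\mu=1$. In particular, if $k\le n/2$ and the leverage scores of a subspace are $(1\pm\eps)k/n$, then a subspace with exactly equal scores lies within largest principal angle $O(\sqrt\eps)$. This is an optimal, dimension-free solution of the Paulsen problem in the spectral norm. Even the best possible bound in the Frobenius norm gives only $O(\sqrt{\eps k})$. The proof runs a Gaussian walk on subspaces whose effect on the leverage scores is almost deterministic.
\end{abstract}

\section{Introduction}

Iterative algorithms for matrix completion need their intermediate solutions to be spread out over the coordinates. For a $k$-dimensional subspace of $\R^n$ with orthonormal basis $X\in\R^{n\times k}$, this is measured by the \emph{leverage scores} and the \emph{coherence},
\[
\ell_i(X)=\|e_i^\top X\|^2,\qquad \mu(X)=\frac nk\max_i\ell_i(X).
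\]
The scores sum to $k$. Hence $\mu(X)\ge1$, with equality when all scores are equal.

A least squares update can increase the coherence. Hardt~\cite{Hardt} repairs this with a procedure called \textsc{SmoothQR}. It adds a Gaussian matrix $H$ to the iterate $Y$, doubling the noise level until the range of $Y+H$ has coherence at most~$\mu$. The spectral norm $\|H\|$ is then charged as an error in the power method, whose progress is measured by the largest principal angle. It is natural to ask for the least possible charge:
\begin{align*}
\opt_\mu(Y)&=\min\big\{\|H\| : \text{the range of $Y+H$ lies in a $k$-dimensional subspace of coherence}\le\mu\big\}\\
&=\min\big\{\|(I-XX^\top)Y\| : X^\top X=I_k,\ \mu(X)\le\mu\big\}.
\end{align*}
For orthonormal $Y$, this is the sine of the largest principal angle to the nearest subspace of coherence at most~$\mu$.

Gaussian noise can be far from optimal. Let $k=1$ and $\log n\le\mu=o(n)$. Let $y$ be a positive unit vector with $y_1^2=16\mu/n$ and all other entries equal. Moving to the constant vector costs $O(\sqrt{\mu/n})$. Now let $H\sim \mathrm N(0,\sigma^2/n)^n$ with $\sigma\le1/2$. With high probability $\|y+H\|\le2$ and $|H_1|\le\sqrt{\mu/n}$, so the coherence of $y+H$ still exceeds~$\mu$.

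The other obvious repair is to shorten the long rows. This destroys orthonormality, and restoring orthonormality lengthens the rows again. At $\mu=1$ the conflict between these two requirements is the Paulsen problem of frame theory, which has been studied in the Frobenius norm.

\subsection{Our results}

We begin with arbitrary, possibly ill-conditioned, inputs. Replacing $XX^\top$ by a fractional projection gives a semidefinite program:
\[
\cA_\mu=\Big\{A: 0\preceq A\preceq I,\ A_{ii}\le\frac{\mu k}n\text{ for all }i\Big\},
\qquad
\sdp_\mu(Y)=\min_{A\in\cA_\mu}\|Y^\top(I-A)Y\|^{1/2}.
\]

\begin{theorem}\label{thm:exact}
If $\mu\ge n/(n-k+1)$, then $\opt_\mu(Y)=\sdp_\mu(Y)$ for every $Y\in\R^{n\times k}$. If $k\ge2$ divides $n+1$ and $1\le\mu<n/(n-k+1)$, then some $Y$ has $\sdp_\mu(Y)=0<\opt_\mu(Y)$.
\end{theorem}

For $\mu(n-2k+1)\ge n$, which includes the range where \textsc{SmoothQR} is analyzed, elementary linear algebra rounds any feasible point of the program without loss (Remark~\ref{rem:alg}). The theorem also gives the exact worst-case price of lowering the coherence.

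\begin{corollary}\label{cor:price}
If $U$ is orthonormal and $n/(n-k+1)\le\mu\le\mu(U)$, then $\opt_\mu(U)^2\le1-\mu/\mu(U)$. Equality holds if the nonzero leverage scores of $U$ are all equal.
\end{corollary}

\paragraph{Prescribed leverage scores.}
Theorem~\ref{thm:exact} relies on rows that have room to grow. At $\mu=1$ no room is left over, and every score must be met exactly. Our main result says that for orthonormal inputs the scores can be prescribed at a cost that depends on neither $n$ nor~$k$. We write $\theta(U,X)$ for the largest principal angle.

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $U\in\R^{n\times k}$ be orthonormal, let $d\in[0,1/2]^n$ have sum $k$, and suppose that $\eps\ge0$ satisfies
\begin{equation}\label{eq:close}
(1-\eps)\,\ell_i(U)\le d_i\le\ell_i(U)+\eps\qquad\text{for all }i.
\end{equation}
Then there is an orthonormal $X\in\R^{n\times k}$ with $\ell_i(X)=d_i$ for all $i$ and $\sin\theta(U,X)\le C\sqrt\eps$.
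\end{theorem}

\begin{corollary}[Paulsen problem in the spectral norm]\label{cor:paulsen}
Let $k\le n/2$ and $0\le\eps\le1$. Suppose that $Y\in\R^{n\times k}$ satisfies $\|Y^\top Y-I\|\le\eps$ and that its squared row norms lie between $(1-\eps)k/n$ and $(1+\eps)k/n$. Then there is an orthonormal $X$ with all squared row norms equal to $k/n$ and $\|X-Y\|=O(\sqrt\eps)$.
\end{corollary}

The Paulsen problem asks for a bound on $\|X-Y\|_F^2$ under the same hypotheses on~$Y$. Kwok, Lau, Lee and Ramachandran~\cite{KLLR} proved $O(\eps k^{13/2})$, and Hamilton and Moitra~\cite{HM} proved $O(\eps k^2)$. The best possible order is $\eps k$~\cite{CC}. Ramachandran~\cite{Ram} obtained it in a wide range of parameters, and we understand that Lau and Ramachandran have announced it in general. Corollary~\ref{cor:paulsen} implies this order for $k\le n/2$, and we claim no priority for that consequence.

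The gain is in the norm. A Frobenius bound of order $\eps k$ controls the average of the $k$ principal angles, and says nothing about the largest one once $\eps\ge1/k$. Corollary~\ref{cor:paulsen} controls every angle, and improves the spectral bound that follows from it by a factor~$\sqrt k$.

The main theorem also determines $\opt_\mu(U)$ for each individual $U$, up to a constant, below the threshold of Theorem~\ref{thm:exact}.

\begin{corollary}\label{cor:instance}
Let $U$ be orthonormal, $P=UU^\top$ and $1\le\mu\le n/(2k)$. Let $t$ be the least number for which some $A\in\cA_\mu$ satisfies
\[
\tr A=k,\qquad P(I-A)P\preceq tI,\qquad (I-P)A(I-P)\preceq tI.
\]
Then $\sqrt t\le\opt_\mu(U)\le(C+2)\sqrt t$.
\end{corollary}

\paragraph{Remark on the rate and the assumptions.}
The rate $\sqrt\eps$ is optimal. The left inequality in~\eqref{eq:close} cannot be made additive, and the right one cannot be dropped. Some upper bound on $d$, or on $k/n$ in Corollary~\ref{cor:paulsen}, is also necessary. Section~\ref{sec:examples} gives the examples. Theorem~\ref{thm:main} is an existence statement, and we do not analyze the running time of its construction. Nor do we claim a new sample bound for matrix completion.

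\section{Proof overview and techniques}

\paragraph{Filling up short columns.}
A solution of the semidefinite program can be compressed to $k$ orthogonal columns of length at most one. We lengthen the columns using only rows that are below their cap. Optimality forces these moves to be orthogonal to $Y$, so they cost nothing. Counting the available rows gives the threshold $n/(n-k+1)$.

\paragraph{Moving scores at second order.}
Suppose that a subspace splits as a direct sum over two sets of coordinates. Then no rotation moves leverage from one set to the other at first order. Gaussian noise of norm $\sqrt\eps$ does move it, at second order, and we can choose the variances so that the expected change is the one we want. The difficulty is that the random first-order change is of order $\sqrt\eps$, while the intended change is of order~$\eps$.

\paragraph{Filtering the noise.}
We remove most of the first-order change by subtracting an infinitesimal rescaling of the rows, with coefficients $z\in\R^n$ found by ridge regression. This biases the second-order term. An identity (Lemma~\ref{lem:identity}) shows that the bias equals the first-order effect of another motion, whose size is governed by~$z$. A deterministic drift can therefore cancel it exactly.

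With ridge parameter $\lambda^2$, each $z_i$ has standard deviation $O(1/\lambda)$. Over a time $\eps$ the drift moves the subspace by $O(\eps/\lambda)$. The noise that passes the filter changes the scores by $O(\lambda\sqrt\eps)$, summed over all $n$ rows.

\paragraph{Putting things together.}
We take $\lambda$ to be a small multiple of $\sqrt\eps$ and apply the noise in many small steps. The subspace moves by $O(\sqrt\eps)$, and the total error in the scores drops to $\eps/4$. At that accuracy we can afford to shorten the long rows and orthonormalize. This restores~\eqref{eq:close} with $\eps/4$ in place of $\eps$, and we repeat.

\subsection{Further discussion of related work}

Analyses of alternating minimization control coherence by clipping~\cite{JNS}, by smoothing~\cite{Hardt,HW} or by a whitening step~\cite{LLR}. They lose at least a constant factor in the coherence, which is harmless for their purposes. Cohen et al.~\cite{Cohen} lower leverage scores by reweighting a small set of rows. Holodnak, Ipsen and Wentworth~\cite{HIW} bound the change in the scores in terms of principal angles; Theorem~\ref{thm:main} goes in the converse direction. Chen and Li~\cite{CL} prove a square-root continuity property for the Schur--Horn theorem, with constants that are not uniform over matrices.

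We borrow several ideas. Kwok et al.~\cite{KLLR} perturb a frame by Gaussian noise whose first-order effect on the row norms has been projected out, and then finish by operator scaling. Our filter is a regularized form of their projection. In our argument the noise itself carries the scores to their target. Taking many small constrained Gaussian steps follows Lovett and Meka~\cite{LM}. The rounding in Section~\ref{sec:exact} is in the style of Beck and Fiala~\cite{BF}. General rank reduction for semidefinite programs~\cite{Pataki,TSSMV} allows the dimension to exceed $k$ by about the square root of the number of constraints, whereas we need dimension exactly~$k$.

\subsection{Preliminaries and Notation}

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $x\lesssim y$ means that $x$ is at most an absolute constant times~$y$. The diagonal of a matrix $B$ is the vector $\diag B$, and $D_y$ is the diagonal matrix with diagonal~$y$. The entrywise product is denoted by~$\circ$. For an orthogonal projection $P$ we put $P^\perp=I-P$.

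For orthonormal $U,X\in\R^{n\times k}$ we use the standard identities
\[
\sin\theta(U,X)=\|(I-XX^\top)U\|=\|UU^\top-XX^\top\|,\qquad\cos\theta(U,X)=\sigma_k(X^\top U).
\]
In particular $\sin\theta$ is a metric on subspaces, and $\sin\theta(U,X)\le\|U-Y\|$ whenever the range of $Y$ lies in that of~$X$. By Horn's theorem~\cite{Horn}, every $d\in[0,1]^n$ with sum $k$ is the diagonal of a real projection of rank~$k$. So $\opt_\mu$ is a minimum over a nonempty compact set for every $\mu\ge1$.

Suppose that a $k'$-dimensional subspace of the range of $U$, with projection $P'$, is supported on a set $J$ of coordinates. Then
\begin{equation}\label{eq:mass}
k'\cos^2\theta(U,X)\le\tr(P'XX^\top)\le\sum_{i\in J}\ell_i(X).
\end{equation}

\section{Exactness of the semidefinite relaxation}\label{sec:exact}

Fix $Y\in\R^{n\times k}$ and put $b=\mu k/n$. Call $X\in\R^{n\times k}$ a \emph{partial basis} if its columns are mutually orthogonal and have norm at most one, and its rows have squared norm at most~$b$. A partial basis satisfies $XX^\top\in\cA_\mu$. A row is \emph{full} if its squared norm equals~$b$.

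\begin{lemma}\label{lem:compress}
For every $A\in\cA_\mu$ there is a partial basis $X$ with $Y^\top XX^\top Y=Y^\top AY$.
\end{lemma}
\begin{proof}
Choose an orthonormal $W\in\R^{n\times k}$ whose range contains that of $A^{1/2}Y$. Rotate its columns so that $W^\top AW$ is diagonal, and put $X=A^{1/2}W$. The columns of $X$ are orthogonal, and $XX^\top\preceq A$ gives the bounds on rows and columns. The identity follows from $WW^\top A^{1/2}Y=A^{1/2}Y$.
\end{proof}

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} A partial basis $X$ with columns $x_1,\dots,x_k$.

While some column has $\|x_j\|<1$:
\begin{enumerate}
\item Choose $v\ne0$ that vanishes on the full rows and is orthogonal to the other $k-1$ columns.
\item Replace $x_j$ by $x_j+tv$, for the least $t>0$ at which this column has norm one or a new row becomes full.
\end{enumerate}
\textbf{Output:} The orthonormal matrix $X$.
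\end{boxedminipage}
\caption{Filling up a partial basis (\textsc{Fill})}\label{fig:fill}
\end{figure}

Call $A\in\cA_\mu$ \emph{maximal} if every $A'\in\cA_\mu$ with $Y^\top A'Y\succeq Y^\top AY$ has $Y^\top A'Y=Y^\top AY$.

\begin{lemma}\label{lem:fill}
Assume $(n-k+1)b\ge k$. Let $X$ be a partial basis such that $XX^\top$ is maximal. Then \textsc{Fill} (Figure~\ref{fig:fill}) stops within $n+k$ rounds, leaves $Y^\top X$ unchanged, and returns an orthonormal matrix of coherence at most~$\mu$.
\end{lemma}
\begin{proof}
While some column is short we have $\|X\|_F^2<k\le(n-k+1)b$. So at most $n-k$ rows are full. This leaves at least $k$ free coordinates for $k-1$ equations, and $v$ exists.

For small $t>0$, replacing $x_j$ by either of $x_j\pm tv$ gives a partial basis $X_\pm$. By convexity,
\[
XX^\top+t^2vv^\top=\tfrac12\big(X_+X_+^\top+X_-X_-^\top\big)\in\cA_\mu.
\]
Maximality forces $Y^\top v=0$. Hence the round preserves $Y^\top X$, and with it maximality. It also produces a partial basis. Full rows and unit columns are never changed, and every round creates a new one.
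\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For orthonormal $X$ we have $\|(I-XX^\top)Y\|^2=\|Y^\top(I-XX^\top)Y\|$, so $\sdp_\mu(Y)\le\opt_\mu(Y)$. Among the optimal $A$, choose one that maximizes $\tr(Y^\top AY)$. It is maximal. The hypothesis on $\mu$ says that $(n-k+1)b\ge k$. Lemmas~\ref{lem:compress} and~\ref{lem:fill} therefore give an orthonormal $X$ with $\mu(X)\le\mu$ and $Y^\top XX^\top Y=Y^\top AY$. This proves equality.

For the second claim write $n=k(s+1)-1$ with $s\ge1$. The assumption on $\mu$ gives $1/(s+1)<b<1/s$, so $\tau=1-sb$ lies in $(0,b)$. Take $k-1$ disjoint blocks of $s+1$ coordinates, which leaves $s$ coordinates over. On each block place a unit vector with $s$ entries $\sqrt b$ and one entry $\sqrt\tau$. Let $Y$ consist of these vectors and a zero column. The choice $A=YY^\top$ shows that $\sdp_\mu(Y)=0$.

If $\opt_\mu(Y)$ were zero, the $k-1$ vectors could be completed by a unit vector $x$ to an orthonormal matrix with all scores at most~$b$. Then $x$ would vanish on the full rows and, by orthogonality, on all the blocks. This gives $\|x\|^2\le sb<1$, a contradiction.
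\end{proof}

\begin{remark}\label{rem:alg}
If $(n-2k+1)b\ge k$, then at least $2k$ rows are free in every round. We can then add the $k$ equations $Y^\top v=0$ to the first step of \textsc{Fill}. Maximality is no longer needed, so any feasible $A$, such as an approximate optimizer, is rounded without loss.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The upper bound follows from $A=(\mu/\mu(U))\,UU^\top$. If the nonzero scores are equal, then $U$ is supported on $n/\mu(U)$ rows. In that case~\eqref{eq:mass} gives $\cos^2\theta(U,X)\le\mu/\mu(U)$ whenever $\mu(X)\le\mu$.
\end{proof}

\section{Filtered Gaussian noise}\label{sec:noise}

Throughout this section we fix a projection $P$ of rank $k$ with diagonal $\ell$, a vector $c\in[0,3/4]^n$ with sum $k$, and a number $\lambda\in(0,1]$. Our goal is a random motion of $P$ that pushes $\ell$ in the direction $c-\ell$.

\subsection{First and second order changes of the scores}

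Call $B\in\R^{n\times n}$ \emph{tangent} if $B=P^\perp BP$. For tangent $B$ and $\Omega=B-B^\top$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
e^{\Omega}Pe^{-\Omega}=P+(B+B^\top)+(BB^\top-B^\top B)+O(\|B\|^3).
\end{equation}
The remainder bound holds for all such $B$, because $e^{s\Omega}$ is orthogonal. So the scores change by $2\diag B$ at first order and by $q(B)=q(B,B)$ at second order, where
\[
q(B,F)=\diag(BF^\top-F^\top B)
\]
is a symmetric bilinear map.

Rescaling the rows at rates $y\in\R^n$ corresponds to the tangent matrix $P^\perp D_yP$. With $L=D_\ell-P\circ P$ we have
\begin{equation}\label{eq:lap}
\diag(P^\perp D_yP)=Ly,\qquad\|P^\perp D_yP\|_F^2=y^\top Ly.
\end{equation}
In particular $L\succeq0$. The next lemma says that a second-order term involving a rescaling is also a first-order term.

\begin{lemma}\label{lem:identity}
For every tangent $F$ and every $y\in\R^n$, the matrix $P^\perp D_yF-FD_yP$ is tangent, and
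\[
q(P^\perp D_yP,F)=\diag(P^\perp D_yF-FD_yP).
\]
\end{lemma}
\begin{proof}
Tangency is immediate. Since $PF^\top=F^\top=F^\top P^\perp$,
\[
(P^\perp D_yP)F^\top=D_yF^\top-PD_yF^\top,\qquad
F^\top(P^\perp D_yP)=F^\top D_y-F^\top D_yP^\perp.
\]
The matrices $D_yF^\top$ and $F^\top D_y$ have the same diagonal, so they cancel when we subtract and take diagonals. Transposing the other two terms gives the claim.
\end{proof}

\subsection{The noise and its filter}

Put $T=P^\perp D_cP^\perp$ and $S=P(I-D_c)P$. Both lie between $0$ and $I$, and both have trace
\[
m=k-\sum_ic_i\ell_i\ge k/4.
\]
Let $\Gamma$ be an $n\times n$ matrix of independent standard Gaussians. The unfiltered noise is the tangent matrix
\[
G=m^{-1/2}\,P^\perp D_c^{1/2}\,\Gamma\,(I-D_c)^{1/2}P.
\]

\begin{lemma}\label{lem:raw}
Let $M$ be the covariance matrix of $\diag G$.
\begin{enumerate}
\item[(a)] $\E\, q(G)=c-\ell-2\diag(P^\perp D_cP)$.
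\item[(b)] For a unit vector $y$, the covariance of $Gy$ has trace at most $1$ and norm at most $4/k$.
\item[(c)] $M\preceq L/m$, and $M_{ii}\le T_{ii}\ell_i/m$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E\, GG^\top=T$ and $\E\, G^\top G=S$. Part (a) follows from
\[
T-S=D_c-P-P^\perp D_cP-PD_cP^\perp.
\]
The covariance of $Gy$ is $(y^\top Sy)\,T/m$, which gives (b). For (c), equation~\eqref{eq:lap} shows that every $y$ satisfies
\[
y^\top My=\frac1m\big\|D_c^{1/2}P^\perp D_yP(I-D_c)^{1/2}\big\|_F^2\le\frac1m\,y^\top Ly.
\]
For $y=e_i$ the middle expression equals $T_{ii}S_{ii}/m$, and $S_{ii}\le\ell_i$.
\end{proof}

Define positive weights $\pi$ with sum $3$, and a regularizer $R$, by
\[
\pi_i=\frac{c_i+\ell_i}k+\frac1n,\qquad R=\lambda^2D_\pi.
\]
The \emph{filtered noise} is the centered Gaussian tangent matrix
\begin{equation}\label{eq:filter}
H=G-P^\perp D_zP,\qquad\text{where }z=(L+R)^{-1}\diag G.
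\end{equation}

\begin{lemma}\label{lem:filter}
For every $i$ we have $\E z_i^2\le16/\lambda^2$ and $\E H_{ii}^2\le16\lambda^2\pi_i^2$.
\end{lemma}
\begin{proof}
The $i$-th equation defining $z$ reads
\begin{equation}\label{eq:row}
(\ell_i+\lambda^2\pi_i)\,z_i=G_{ii}+\sum_jP_{ij}^2z_j.
\end{equation}
We bound the two terms on the right. First, $T_{ii}=\|D_c^{1/2}(e_i-Pe_i)\|^2\le2c_i+2\ell_i\le2k\pi_i$. By Lemma~\ref{lem:raw}(c),
\[
\E G_{ii}^2\le8\pi_i\ell_i\le\frac2{\lambda^2}(\ell_i+\lambda^2\pi_i)^2.
\]
Second, since $M\preceq(L+R)/m$, the covariance of $z$ satisfies
\[
(L+R)^{-1}M(L+R)^{-1}\preceq\frac1m(L+R)^{-1}\preceq\frac1mR^{-1}.
\]
Using $P_{ij}^2\le\ell_i\ell_j\le k\ell_i\pi_j$ and $\sum_jP_{ij}^2=\ell_i$, we get
\[
\E\Big(\sum_jP_{ij}^2z_j\Big)^2\le\frac1m\sum_j\frac{P_{ij}^4}{\lambda^2\pi_j}\le\frac{k\ell_i^2}{m\lambda^2}\le\frac{4\ell_i^2}{\lambda^2}.
\]
The triangle inequality in~\eqref{eq:row} now gives $(\E z_i^2)^{1/2}\le(\sqrt2+2)/\lambda\le4/\lambda$. Finally $\diag H=\diag G-Lz=Rz$ by~\eqref{eq:lap}, so $H_{ii}=\lambda^2\pi_iz_i$.
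\end{proof}

The noise $G$ has squared Frobenius norm of order $k$. The filter removes only a bounded amount of it.

\begin{lemma}\label{lem:small}
$\E\|G-H\|_F^2\le5$.
\end{lemma}
\begin{proof}
By~\eqref{eq:lap}, the left side is $\E\, z^\top Lz\le\E\, z^\top(L+R)z=\tr((L+R)^{-1}M)$. Put
\[
\Lambda=D_\ell+R,\qquad W=\Lambda^{-1/2}(P\circ P)\Lambda^{-1/2},\qquad M'=\Lambda^{-1/2}M\Lambda^{-1/2}.
\]
The Schur product theorem gives $W\succeq0$, and $\tr W\le\sum_i\ell_i=k$. Also $I-W=\Lambda^{-1/2}(L+R)\Lambda^{-1/2}\succ0$. Lemma~\ref{lem:raw}(c) gives $M'\preceq(I-W)/m$ and $\tr M'\le(\tr T)/m=1$. Since $W(I-W)^{-1}\succeq0$,
\[
\tr\big((L+R)^{-1}M\big)=\tr\big((I-W)^{-1}M'\big)=\tr M'+\tr\big(W(I-W)^{-1}M'\big)\le1+\frac{\tr W}m\le5.\qedhere
\]
\end{proof}

\subsection{Cancelling the bias}

With $F=G+H$, define the \emph{drift} to be the deterministic tangent matrix
\begin{equation}\label{eq:drift}
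K=P^\perp D_cP+\tfrac12\,\E\big[P^\perp D_zF-FD_zP\big].
\end{equation}

\begin{lemma}\label{lem:drift}
We have $2\diag K+\E\, q(H)=c-\ell$. Moreover, $\E\|H\|^2\lesssim1$ and $\|K\|\lesssim1/\lambda$.
\end{lemma}
\begin{proof}
By bilinearity and Lemma~\ref{lem:identity},
\[
q(G)-q(H)=q(G-H,F)=\diag(P^\perp D_zF-FD_zP).
\]
Taking expectations and using Lemma~\ref{lem:raw}(a) proves the identity.

Write $P=UU^\top$ with $U$ orthonormal. Lemma~\ref{lem:raw}(b) and Lemma~\ref{lem:mart} from the appendix, with one summand, give $\E\|G\|^2=\E\|GU\|^2\lesssim1$. By Lemma~\ref{lem:small}, the same bound holds for $H$ and~$F$. For unit vectors $x,y$, Lemma~\ref{lem:filter} gives $\E\|D_zx\|^2\le16/\lambda^2$, and so
\[
\big|x^\top\E[D_zF]\,y\big|\le\big(\E\|D_zx\|^2\big)^{1/2}\big(\E\|F\|^2\big)^{1/2}\lesssim1/\lambda.
\]
The same argument applies to $\E[FD_z]$. Finally, $\|P^\perp D_cP\|\le1\le1/\lambda$.
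\end{proof}

\section{A random walk with almost deterministic scores}

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Orthonormal $U_0$, vector $c$, parameter $\lambda$, step size $h$, number of steps $N$.

For $t=0$ to $N-1$:
\begin{enumerate}
\item At $P=U_tU_t^\top$, draw fresh noise $G_t$. Form $H_t$ by~\eqref{eq:filter} and $K_t$ by~\eqref{eq:drift}.
\item Put $B_t=\sqrt h\,H_t+hK_t$ and $U_{t+1}=\exp(B_t-B_t^\top)\,U_t$.
\end{enumerate}
\textbf{Output:} The orthonormal matrix $U_N$.
\end{boxedminipage}
\caption{The filtered walk (\textsc{Walk})}\label{fig:walk}
\end{figure}

We now iterate the motion of the previous section, as shown in Figure~\ref{fig:walk}. In the next statement the scores may have to travel a total distance of order $\eps k$. The total error is only of order~$\delta\eps$.

\begin{proposition}\label{prop:walk}
There is an absolute constant $C_1\ge1$ such that the following holds. Let $U\in\R^{n\times k}$ be orthonormal, let $c\in[0,3/4]^n$ have sum $k$, and let $\eps\in(0,1/2]$ and $\delta\in(0,1]$. Then some orthonormal $X$ satisfies
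\[
\sin\theta(U,X)\le\frac{C_1\sqrt\eps}\delta
\qquad\text{and}\qquad
\big\|\ell(X)-(1-\eps)\ell(U)-\eps c\big\|_1\le C_1\delta\eps.
\]
\end{proposition}
\begin{proof}
Run \textsc{Walk} from $U_0=U$ with $\lambda=\delta\sqrt\eps$, a large $N$, and $h$ defined by $(1-h)^N=1-\eps$. Then $Nh\le-\log(1-\eps)\le2\eps$.

We write $\E_t$ for expectation given $U_0,\dots,U_t$ and all earlier noise. The notation $O_*(\cdot)$ hides constants that may depend on $n,k,\eps,\delta$, but not on $h$, $t$ or~$U_t$. The matrix $H_t$ is conditionally Gaussian with $\E_t\|H_t\|^2\lesssim1$, so each of its conditional moments is $O_*(1)$. Expanding the exponential and using~\eqref{eq:taylor}, we obtain
\begin{align}
U_{t+1}-U_t&=\sqrt h\,H_tU_t+h\big(K_t-\tfrac12H_t^\top H_t\big)U_t+\rho_t,\label{eq:stepU}\\
\ell(U_{t+1})-\ell(U_t)&=2\sqrt h\diag H_t+h\big(2\diag K_t+q(H_t)\big)+\rho_t',\label{eq:stepl}
\end{align}
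where $\|\rho_t\|$ and $\|\rho'_t\|$ are $O_*(h^{3/2})(1+\|H_t\|)^3$. Note that $Nh^{3/2}\to0$ as $N\to\infty$.

\emph{The distance travelled.} Split $H_t=G_t-(G_t-H_t)$. Lemma~\ref{lem:raw}(b) and Lemma~\ref{lem:mart} give
\[
\E\Big\|\sum_tG_tU_t\Big\|^2\lesssim N.
\]
The matrices $(G_t-H_t)U_t$ are martingale differences, so Lemma~\ref{lem:small} gives
\[
\E\Big\|\sum_t(G_t-H_t)U_t\Big\|_F^2\le5N.
\]
Sum~\eqref{eq:stepU} over $t$ and bound the terms of order $h$ by Lemma~\ref{lem:drift}. For large $N$ this yields
\begin{equation}\label{eq:dist}
\E\|U_N-U\|\lesssim\sqrt{Nh}+\frac{Nh}\lambda+O_*(Nh^{3/2})\lesssim\frac{\sqrt\eps}\delta.
\end{equation}

\emph{The error in the scores.} Define the intended scores and the error by
\[
\bar\ell_t=(1-h)^t\ell(U)+\big(1-(1-h)^t\big)c,\qquad v_t=\ell(U_t)-\bar\ell_t.
\]
Then $v_0=0$ and $\bar\ell_{t+1}-\bar\ell_t=h(c-\bar\ell_t)$, and we must bound $\|v_N\|_1$. Fix $t$, let $\pi$ be the weights at $U_t$, and put $\Delta=v_{t+1}-v_t$. Equation~\eqref{eq:stepl} with Lemmas~\ref{lem:drift} and~\ref{lem:filter} gives
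\begin{equation}\label{eq:moments}
\E_t\Delta_i=-hv_{t,i}+O_*(h^{3/2}),\qquad
\E_t\Delta_i^2\le64h\lambda^2\pi_i^2+O_*(h^{3/2}),\qquad
\E_t|\Delta_i|^3=O_*(h^{3/2}).
\end{equation}

Let $w$ be the weights at $U_0$ and let $\sigma=\delta\eps$. We use the potential
\[
\Phi(v)=\sum_i\phi_i(v_i)\ge\|v\|_1,\qquad\phi_i(x)=\sqrt{x^2+\sigma^2w_i^2}.
\]
It satisfies $\Phi(0)=3\sigma$, $x\phi_i'(x)\ge0$ and $0\le\phi_i''\le1/\phi_i$. Since $w_i\ge1/n$, the first three derivatives of $\phi_i$ are $O_*(1)$.

From $\ell_i(U_t)\le\ell_i(U)+c_i+|v_{t,i}|$ we get $\pi_i\le2w_i+|v_{t,i}|$. As $\sigma\le1$, it follows that $\sigma\pi_i\le3\phi_i(v_{t,i})$, and hence $\phi_i''(v_{t,i})\le3/(\sigma\pi_i)$. Taylor's theorem and~\eqref{eq:moments} now give
\[
\E_t\Phi(v_{t+1})-\Phi(v_t)\le\frac12\sum_i\frac3{\sigma\pi_i}\cdot64h\lambda^2\pi_i^2+O_*(h^{3/2})=288\,h\delta+O_*(h^{3/2}).
\]
Summing over $t$, we find for large $N$ that
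\begin{equation}\label{eq:err}
\E\|v_N\|_1\le3\delta\eps+576\,\delta\eps+O_*(Nh^{3/2})\le580\,\delta\eps.
\end{equation}

By Markov's inequality, with probability at least $1/3$ both $\|U_N-U\|$ and $\|v_N\|_1$ are at most three times their bounds in~\eqref{eq:dist} and~\eqref{eq:err}. Take $X=U_N$ for such an outcome.
\end{proof}

\section{Convergence to the prescribed scores}

Say that $U$ is \emph{$\eps$-close} to $d$ if~\eqref{eq:close} holds. The last ingredient turns a small total error back into closeness.

\begin{lemma}\label{lem:clip}
Let $U$ be orthonormal, let $d\ge0$, and assume $\|\ell(U)-d\|_1\le\eta<1$. Then some orthonormal $X$ is $\eta$-close to $d$ and has $\sin\theta(U,X)\le\sqrt\eta$.
\end{lemma}
\begin{proof}
Write $\ell=\ell(U)$. Obtain $Y$ from $U$ by scaling row $i$ down to squared norm $\min\{\ell_i,d_i\}$. The matrix $I-Y^\top Y$ is positive semidefinite with trace $\sum_i(\ell_i-d_i)_+\le\eta$. Hence $(1-\eta)I\preceq Y^\top Y\preceq I$, and $X=Y(Y^\top Y)^{-1/2}$ satisfies
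\[
d_i-\eta\le\min\{\ell_i,d_i\}\le\ell_i(X)\le\frac{d_i}{1-\eta}.
\]
So $X$ is $\eta$-close to $d$. Moreover,
\[
\sin^2\theta(U,X)\le\|U-Y\|_F^2=\sum_i\big(\sqrt{\ell_i}-\sqrt{d_i}\big)_+^2\le\sum_i(\ell_i-d_i)_+\le\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\eps=0$, take $X=U$. If $\eps>1/8$, any $X$ with scores $d$ will do, and Horn's theorem provides one. So assume $0<\eps\le1/8$. Write $\ell=\ell(U)$ and put
\[
c=\ell+\frac{d-\ell}{4\eps},\qquad\text{so that}\qquad d=(1-4\eps)\ell+4\eps c.
\]
The entries of $c$ sum to $k$, and~\eqref{eq:close} gives $c_i\ge3\ell_i/4\ge0$. If $d_i\le\ell_i$, then $c_i\le d_i\le1/2$. Otherwise $c_i\le\ell_i+1/4\le3/4$. So Proposition~\ref{prop:walk} applies with $4\eps$ in place of $\eps$ and $\delta=1/(16C_1)$. It gives an orthonormal $U'$ with
\[
\sin\theta(U,U')\le32C_1^2\sqrt\eps,\qquad\|\ell(U')-d\|_1\le\eps/4.
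\]
Lemma~\ref{lem:clip} then gives an orthonormal $X_1$ that is $(\eps/4)$-close to $d$ and has $\sin\theta(U,X_1)\le33C_1^2\sqrt\eps$.

Repeating this step, we obtain $X_0=U,X_1,X_2,\dots$ such that $X_j$ is $4^{-j}\eps$-close to $d$ and
\[
\sin\theta(X_j,X_{j+1})\le33C_1^2\,2^{-j}\sqrt\eps.
\]
The projections $X_jX_j^\top$ converge to a projection of rank~$k$. Its diagonal is $d$, and its distance from $UU^\top$ is at most $66C_1^2\sqrt\eps$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:paulsen}]
If $\eps>1/4$, any $X$ with equal scores works, since $\|X-Y\|\le1+\sqrt2$. Otherwise put $U=Y(Y^\top Y)^{-1/2}$. Then $\|U-Y\|\le\eps$ and $|\ell_i(U)-k/n|\le3\eps k/n$. So $U$ is $3\eps$-close to the constant vector $k/n$. Theorem~\ref{thm:main} gives an $X$ with equal scores whose angle $\theta$ to $U$ has $\sin\theta\le C\sqrt{3\eps}$. Rotate the columns of $X$ so that $X^\top U$ is symmetric positive semidefinite. Then
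\[
\|X-U\|^2=\|2I-2X^\top U\|=2(1-\cos\theta)\le2\sin^2\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:instance}]
If $\mu(X)\le\mu$, then $A=XX^\top$ meets the constraints with $\sin^2\theta(U,X)$ in place of~$t$. This proves the lower bound.

For the upper bound we may assume $t\le1/4$, since $\opt_\mu(U)\le1$. Take an optimal~$A$. By the Courant--Fischer theorem, its top $k$ eigenvalues are at least $1-t$ and the others are at most~$t$. Let $V$ consist of orthonormal eigenvectors for the top $k$, and put $Q=VV^\top$. Then
\[
(1-t)Q\preceq A\preceq Q+tQ^\perp.
\]
The right inequality gives $(1-t)PQ^\perp P\preceq P(I-A)P\preceq tI$, so $\sin\theta(U,V)\le2\sqrt t$. Taking diagonals shows that $V$ is $t$-close to $d=\diag A$. The entries of $d$ sum to $k$ and lie between $0$ and $\mu k/n\le1/2$. Theorem~\ref{thm:main} gives an $X$ with scores $d$, hence with $\mu(X)\le\mu$, and with $\sin\theta(V,X)\le C\sqrt t$.
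\end{proof}

\subsection{Tightness}\label{sec:examples}

In each example $n$ is even, the target is $d_i=k/n$, and $X$ is any orthonormal matrix with these scores.

\begin{enumerate}
\item \emph{The rate.} This is the standard example for the Paulsen problem; see~\cite{CC}. Let $k\le n/2$ be even, and let $\eps\le1/2$ be such that $\eps n/2$ is an integer. Split the coordinates into blocks of sizes $(1-\eps)n/2$ and $(1+\eps)n/2$. On each block take a subspace of dimension $k/2$ with equal scores, and let $U$ span their sum. All scores are within $2\eps k/n$ of $k/n$. Applying~\eqref{eq:mass} to the smaller block gives $\sin^2\theta(U,X)\ge\eps$.

\item \emph{The left inequality in~\eqref{eq:close}.} Let $k=1$, and let $U$ be constant on half of the coordinates and zero elsewhere. Then $|\ell_i(U)-d_i|=1/n$, but~\eqref{eq:mass} gives $\sin^2\theta(U,X)\ge1/2$.

\item \emph{The right inequality in~\eqref{eq:close}.} Let $k=n/2$, and let $U$ have a zero first row and equal scores elsewhere. The left inequality holds with $\eps=1/n$, but $\sin^2\theta(U,X)\ge\|(XX^\top-UU^\top)e_1\|^2=1/2$.

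\item \emph{The upper bound on $d$.} Take orthogonal complements in the second example, so that $k=n-1$. Every score is within a factor $1\pm O(1/n)$ of its target, and still $\sin^2\theta(U,X)\ge1/2$.
\end{enumerate}

\appendix
\section{A large deviation bound}

General matrix martingale inequalities lose a logarithmic factor in the dimension. A net argument avoids this loss when every increment is spread over $\Omega(k)$ directions.

\begin{lemma}\label{lem:mart}
Let $\Xi_1,\dots,\Xi_N$ be an adapted sequence of random $n\times k$ matrices. Assume that for every fixed unit vector $y\in\R^k$, conditionally on the past, $\Xi_ty$ is a centered Gaussian whose covariance has trace at most $1$ and norm at most $4/k$. Then $\E\|\sum_t\Xi_t\|^2\le112N$.
\end{lemma}
\begin{proof}
Let $\xi$ be a centered Gaussian with such a covariance, with eigenvalues $s_j$. Let $x$ be a fixed vector with coordinates $x_j$ in the eigenbasis. For $\alpha>8/k$,
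\[
\E\exp\Big(\frac{\|x+\xi\|^2}\alpha\Big)
=\prod_j\Big(1-\frac{2s_j}\alpha\Big)^{-1/2}\exp\Big(\frac{x_j^2}{\alpha-2s_j}\Big)
\le\exp\Big(\frac{\|x\|^2+1}{\alpha-8/k}\Big),
\]
where we used $-\frac12\log(1-2s/\alpha)\le s/(\alpha-2s)$.

Let $Z_t=\Xi_1+\dots+\Xi_t$ and $\alpha_t=8(N+t)/k$. Applying this bound conditionally, for a unit vector $y$, gives
\[
\E\exp\big(\|Z_ty\|^2/\alpha_t\big)\le e^{1/\alpha_0}\,\E\exp\big(\|Z_{t-1}y\|^2/\alpha_{t-1}\big).
\]
Hence $\E\exp(\|Z_Ny\|^2/\alpha_N)\le e^{N/\alpha_0}=e^{k/8}$.

Take a $\frac12$-net of the unit sphere of $\R^k$ with at most $5^k$ points. The norm $\|Z_N\|$ is at most twice the maximum of $\|Z_Ny\|$ over the net. By Jensen's inequality,
\[
\E\|Z_N\|^2\le4\alpha_N\log\big(5^ke^{k/8}\big)=64N\big(\log5+\tfrac18\big)\le112N.\qedhere
\]
\end{proof}

\end{document}
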